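# Policy Gradient Estimation in Partially Observable Semi-Markov Decision Processes: Singular Values and Minimax Errors

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Vien, Lee and Chung bounded the approximation and estimation errors of a single-path policy gradient estimator for semi-Markov decision processes. We determine how small any estimator can make the total error when the state is hidden. We assume a stationary path of $T$ decisions, bounded rewards and scores, and holding times in a fixed interval $[1,\nu]$. Let the nontrivial singular values of the embedded chain be at most $s_1\ge s_2\ge\cdots$, a known sequence with $s_1<1$. Put $\tau=1/(1-s_1)$ and $M=\sum_{j\le L}1/(1-s_j)$, where $L$ is the first index with $\prod_{j\le L}(s_j/e)\le 1/T$. We give an estimator, computed by a convex program, with mean squared error $O(\tau M/T)$. We prove a matching lower bound whenever $s_1=s_5\ge1/2$ and $T\ge\tau^4$. In this range the minimax error for $N\ge6$ hidden states has order $\tau^2\min\{N,\log T\}/T$, while estimators with fixed lag weights cannot beat $\tau^2\log T/T$ even on four states. Under those authors' $\chi^2$ mixing condition, imposed at positive times with fixed constants $c\ge3$ and $\tau^*\ge2$, the minimax error has order $\log T/(T\log\log T)$.

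**key words:** *semi-Markov decision processes, partial observability, policy gradient, minimax lower bounds, singular values, extrapolation*

## 1. Introduction

In a semi-Markov decision process, each decision is followed by a holding time of random length. We study the partially observable case (POSMDP), with finitely many states, observations and actions.

At decision $t$ the process is in a hidden state $x_t\in\{1,\dots,N\}$. It emits an observation $y_t$ whose law depends only on $x_t$. The controller draws an action $u_t$ with probability $\mu(y_t,u_t,\theta)$. The holding time $d_t$ and the next state are then drawn from a joint law that depends only on $(x_t,u_t)$. Reward accrues at rate $g_t=g(x_t,u_t)$.

Let $P$ be the transition matrix of the embedded chain $(x_t)$, and let $\pi$ be its stationary distribution. The average reward per unit time is

$$J(\theta)=E[d_0g_0]/\bar d,\qquad \bar d=E[d_0], \tag{1}$$

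with expectations taken in stationarity. Reward per decision, which is used in [1, Eq. (8)], corresponds to unit holding times.

An estimator knows $\mu$ and $\theta$, observes $(y_t,u_t,g_t,d_t)$ for $0\le t<T$, and returns an estimate $\hat G$ of $\nabla J(\theta)$. The *minimax error* of a class of models is

$$\inf_{\hat G}\ \sup_{\text{models}}\ E(\hat G-\nabla J)^2 .$$

We take $\theta$ to be scalar. For a vector parameter the upper bounds apply to each coordinate. Throughout, $T\ge2$, logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide only universal constants.

### 1.1 Assumptions

**Assumption 1:** $1\le d_t\le\nu$ and $|g(i,u)|\le C$.

**Assumption 2:** The embedded chain is irreducible and $x_0\sim\pi$.

We extend the stationary process to negative times when convenient.

**Assumption 3:** At the given $\theta$, the policy is differentiable and $|\nabla\mu|\le B\mu$.

Thus the score $\psi_t=\nabla\log\mu(y_t,u_t,\theta)$ satisfies $|\psi_t|\le B$.

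Let $A$ be the restriction of $P$ to the mean-zero functions in $L^2(\pi)$. Its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, with $\sigma_j(A)=0$ for $j\ge N$. A *profile* is a sequence $s$ with $1>s_1\ge s_2\ge\cdots\ge0$.

**Assumption 4:** $\sigma_j(A)\le s_j$ for all $j$.

We write $\mathcal P(s)$ for the class of models, of any finite size, that satisfy Assumptions 1–4. Our upper bounds hold on a larger class $\mathcal P^+(s)$. There the singular values may be computed in any inner product norm with $\|f\|\le\|f\|_*\le2\|f\|$, where $\|\cdot\|$ is the norm of $L^2(\pi)$.

**Definition 1:** For a profile $s$ and a path length $T$, let

$$\tau_j=\frac1{1-s_j},\qquad \tau=\tau_1,\qquad L=\min\Big\{k\ge1:\prod_{j\le k}\frac{s_j}{e}\le\frac1T\Big\},\qquad M=\sum_{j\le L}\tau_j .$$

We always have $\tau\le M\le\tau\lceil\log T\rceil$.

## 2. Policy Gradient by Extrapolation

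Vien, Lee and Chung [1] carried the analysis of Baxter and Bartlett [2], [3] over to semi-Markov processes. Their estimator discounts past scores at a rate $\beta$. Their Theorem 3 bounds the approximation error under the condition

$$\Big(E_{x\sim\pi}\sum_i\frac{(P^t(x,i)-\pi_i)^2}{\pi_i}\Big)^{1/2}\le c\,e^{-t/\tau^*}. \tag{2}$$

Balancing that bound against their estimation bound guarantees a squared error of order $T^{-1/2}$ at best.

Truncation does better than discounting. Keeping $O(\tau\log T)$ undiscounted lags gives a mean squared error of order $\tau^2\log T/T$. This is the usual benchmark under geometric mixing. Hu and Wager [4] obtain the rate $\log T/T$ for switchback experiments, and Johari, Peng and Xing [5] apply truncated policy gradients to treatment effects. The recent lower bounds in [6], [7] concern the sample complexity of policy optimization, which is a different problem.

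Our starting point is that (2) says more than geometric mixing. Its left side equals $(\sum_j\sigma_j(A^t)^2)^{1/2}$, so it forces the singular values to decay. We show that such decay permits an error below the benchmark, and we find the best possible gain. We know of no earlier minimax bound for this problem that depends on these singular values.

Define

$$r_t=\frac{d_t(g_t-J)}{\bar d},\qquad v(i)=E[r_0\mid x_0=i],\qquad h=\sum_{t\ge0}A^tv,\qquad \phi(i)=E[\psi_0\mid x_1=i].$$

The function $v$ has mean zero, and $v=(I-P)h$. Differentiating (1) and using $\nabla\pi'(I-P)=\pi'\nabla P$ gives

$$\nabla J=E[\psi_0r_0]+\nabla\pi'v=E[\psi_0r_0]+\langle\phi,h\rangle_\pi=\sum_{t\ge0}E[\psi_0r_t]. \tag{3}$$

Hence the truncated gradients $S_k=\sum_{t=0}^kE[\psi_0r_t]$ satisfy

$$\nabla J-S_k=\langle\phi,A^kh\rangle_\pi. \tag{4}$$

Algorithm 1 estimates the $S_k$ by undiscounted, centered versions of the $k$-blocked estimates in [1]. It then looks for a moving average that makes these estimates nearly constant in $k$, and returns that constant.

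**Algorithm 1: Extrapolated policy gradient**

1. Given: the path and a window length $n$. If $n>T/8$, return $0$.
2. Put $n_1=\lfloor T/2\rfloor$. Compute
$$\hat d=\frac1{n_1}\sum_{t<n_1}d_t,\qquad \hat J=\frac{\sum_{t<n_1}d_tg_t}{\sum_{t<n_1}d_t},\qquad \hat r_t=\frac{d_t(g_t-\hat J)}{\hat d}.$$
3. Put $I=\{n_1+2n,\dots,T-1\}$. For $0\le k\le2n-2$ compute
$$\Delta^k=\frac1{|I|}\sum_{t\in I}(\psi_{t-k}+\dots+\psi_t)\,\hat r_t .$$
4. Let $W=\{w\in\mathbb R^n:\sum_kw_k=1,\ \sum_kw_k^2\le11/n\}$. Find the least-norm minimizer $(\hat w,\hat G)\in W\times\mathbb R$ of
$$\sum_{j=0}^{n-1}\Big(\sum_{k=0}^{n-1}w_k\Delta^{j+k}-G\Big)^2 .$$
5. Return $\hat G$.

The algorithm uses $O(Tn)$ arithmetic operations and one convex least-squares problem in $n+1$ variables. It fits no model of the hidden chain.

Extrapolation of this kind goes back to Shanks [8], and Scieur, d'Aspremont and Bach [9] studied a norm-regularized form. Our comparison of the fitted weights with ideal weights uses a commutation argument from adaptive filtering; see [10].

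## 3. Approximation Error

The first theorem shows that a stable average over $O(M)$ lags removes almost all of the truncation bias.

**Theorem 1:** For every model in $\mathcal P^+(s)$ and every integer $n\ge120M$, there is $w^\circ\in W$ such that

$$\Big|\nabla J-\sum_{k<n}w^\circ_kS_{j+k}\Big|\le\frac{14BC\nu\tau}{T}\qquad\text{for all }j\ge0 .$$

Appendix A contains the proof. Unlike [1, Theorem 2], the bound needs no distinct eigenvalues and involves no eigenvector condition number. The weights depend on the unknown model, but Algorithm 1 needs only their existence.

Products of singular values enter as they do in Moret's convergence bound for GMRES [11]. That bound does not control the coefficients of the residual polynomial, and large coefficients would amplify sampling noise. We control them with an $L^2$ relative of Bernstein's inequality for rational functions [12].

## 4. Estimation Error

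We first bound the total error of Algorithm 1.

**Theorem 2:** For every model in $\mathcal P^+(s)$ and every integer $n\ge120M$,

$$E(\hat G-\nabla J)^2\lesssim B^2C^2\nu^4\,\frac{\tau n}{T}.$$

Appendix B contains the proof. The choice $n=\lceil120M\rceil$ gives the order $\tau M/T$. The next theorem shows that no estimator improves on it.

**Theorem 3:** Suppose that $s_1=s_5\ge1/2$ and $T\ge\tau^4$. For every estimator $\hat G$ there is a model in $\mathcal P(s)$ with

$$E(\hat G-\nabla J)^2\gtrsim B^2C^2\,\frac{\tau M}{T}.$$

The model has one observation, two actions, unit holding times, and a number of states $N$ for which $s_{N+1}>0$.

The proof, in Appendix C, hides a past action in a register that forgets at one of several rates. The register slightly biases a slowly changing reward. Its response to past actions is chosen to be the reproducing kernel of a space of rational functions. The same kernel governs asymptotic variances in linear system identification [13].

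The data dependence of the weights in Algorithm 1 is necessary. Call an estimator *bilinear* if it has the form $\sum_{t,t'<T}a_{t,t'}\psi_tg_{t'}$ with nonrandom coefficients. For unit holding times, this covers the algorithms of [1] for every $\beta$ and $k$. It also covers every fixed lag window, with or without a sample-mean baseline.

**Theorem 4:** Let $\tau\ge2$ and $T\ge\tau^4$. For every bilinear estimator there is a four-state model with unit holding times, satisfying Assumptions 1–3 and $\sigma_1(A)\le1-1/\tau$, on which

$$E(\hat G-\nabla J)^2\gtrsim B^2C^2\,\frac{\tau^2\log T}{T}.$$

Appendix D contains the proof. On these same models Algorithm 1 has error $O(B^2C^2\tau^2/T)$.

Theorems 2 and 3 give the following rates, which we derive in Appendix E.

**Corollary 1:** Let $\tau\ge2$ and $T\ge\tau^4$. Among models satisfying Assumptions 1–3, the minimax error is $B^2C^2/T$ times the entry below, up to factors depending only on $\nu$ and, where it occurs, $c$.

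| | Class | Order |
|---|---|---|
| (a) | At most $N$ states, $N\ge6$, and $\sigma_1(A)\le1-1/\tau$ | $\tau^2\min\{N,\log T\}$ |
| (b) | $\sigma_j(A)\le\min\{1-1/\tau,\ e^{5-j}\}$ for all $j$ | $\tau^2+\tau\sqrt{\log T}$ |
| (c) | Condition (2) for all $t\ge1$, with $c\ge3$ and $\tau^*=\tau$ | $\tau^2+\tau\log T/\log\log T$ |
| (d) | Condition (2) for all $t\ge0$, with $c\ge3$ and $\tau^*=\tau$ | $\tau^2$ |

The proof in [1] uses (2) at $t=0$, where it says that $N\le c^2+1$. Row (d) is therefore the limit of improvement under that hypothesis.

Row (c) allows any number of states. For a suitable $c$, it includes all chains with $\sigma_1(A)\le1-1/\tau$ whose densities $P(i,j)/\pi_j$ have a given bound. For fixed $\tau$, the benchmark $\log T/T$ is not optimal on this class, yet the parametric rate $1/T$ is unattainable.

## 5. Conclusion

For profiles with $s_1=s_5\ge1/2$ and paths with $T\ge\tau^4$, the minimax error of policy gradient estimation in a POSMDP has order $\tau M/T$. The quantity $M$ adds up the relaxation times of the hidden modes that matter at sample size $T$. A convex extrapolation attains this order, whereas bilinear estimators gain nothing from the decay of the singular values.

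The improvement is polynomial in $T$ over the guarantee of [1], and up to a factor $\log T$ over truncation. We have not optimized the dependence on $\nu$ or the condition $T\ge\tau^4$. We have also not treated nonstationary starts, or the choice of $n$ when no profile is known.

## Appendix A: Proof of Theorem 1

For a polynomial, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms of its coefficient vector. If $p$ has zeros $\lambda_i$ in the open unit disc, counted with multiplicity, put

$$D(p)=\sum_i\frac{1+|\lambda_i|}{1-|\lambda_i|}.$$

**Lemma 1:** Let $H$ be an operator on a finite-dimensional real inner product space. Suppose that $1>a_1\ge a_2\ge\dots\ge0$ and $\prod_{i\le k}\sigma_i(H)\le\prod_{i\le k}a_i$ for all $k$. For every $h\ne0$ and $q\ge1$ there is a nonconstant real monic polynomial $p$, with zeros $\lambda_i$ in the open unit disc, such that

$$\|p(H)h\|\le\|h\|\prod_{i\le q}a_i,\qquad \prod_i(1-|\lambda_i|)\ge\prod_{i\le q}(1-a_i),\qquad D(p)\le\sum_{i\le q}\frac{1+a_i}{1-a_i}.$$

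*Proof:* Let $V=\operatorname{span}(h,\dots,H^{q-1}h)$. Let $H_V$ be the compression of $H$ to $V$, and let $p$ be its characteristic polynomial.

If $\dim V<q$, then $V$ is invariant and $p(H)h=0$. Otherwise the projection of $p(H)h$ onto $V$ is $p(H_V)h=0$, so $\|p(H)h\|$ is the distance from $H^qh$ to $V$. An operator multiplies $q$-dimensional volumes by at most the product of its $q$ largest singular values. Therefore

$$\begin{aligned}\|p(H)h\|\operatorname{vol}(h,\dots,H^{q-1}h)&=\operatorname{vol}(h,\dots,H^qh)\\&\le\|h\|\operatorname{vol}(Hh,\dots,H^qh)\\&\le\|h\|\Big(\prod_{i\le q}a_i\Big)\operatorname{vol}(h,\dots,H^{q-1}h).\end{aligned}$$

This proves the first inequality.

By Weyl's inequality, the product of the $k$ largest $|\lambda_i|$ is at most $\prod_{i\le k}\sigma_i(H_V)\le\prod_{i\le k}a_i$. These product inequalities imply $|\lambda_i|\le a_1$ and $\sum_i|\lambda_i|^l\le\sum_{i\le q}a_i^l$ for every $l\ge1$ [14, Chap. II]. Expanding $-\log(1-x)$ and $(1+x)/(1-x)$ in power series gives the other two inequalities. □

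**Lemma 2:** Let $p$ be a nonconstant real monic polynomial with zeros in the open unit disc, and let $n'\ge10D(p)$ be even. There is a real multiple $\tilde w$ of $p$, of degree less than $n'$, with $\tilde w(1)=1$ and $\|\tilde w\|_2^2\le10/n'$.

*Proof:* Write $p=\sum_{i\le q}p_iz^i$, where $q=\deg p$. Let $V\subset\mathbb R^{n'}$ consist of the coefficient vectors of the multiples of $p$ of degree less than $n'$. Decompose the all-ones vector as $\mathbf 1=b+\delta$, with $b\in V$ and $\delta\perp V$.

Orthogonality means that $\sum_ip_i\delta_{k+i}=0$ for $0\le k<n'-q$. Extend $\delta$ to all $k\ge0$ by this recurrence. Then

$$f(z)=\sum_{k\ge0}\delta_kz^k=\frac{\rho(z)}{p^*(z)},\qquad p^*(z)=z^qp(1/z),$$

for a real polynomial $\rho$ of degree less than $q$. Put

$$\tilde f(z)=\frac{z^{q-1}\rho(1/z)}{p^*(z)}=\sum_{k\ge0}\tilde\delta_kz^k .$$

Both functions are analytic on a neighborhood of the closed unit disc. On the unit circle, $f=z^{-1}(p/p^*)\overline{\tilde f}$.

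Since $p$ is real, $p/p^*$ is a Blaschke product. At $z=e^{\mathrm i\omega}$ it equals $e^{\mathrm i\alpha(\omega)}$, where

$$\alpha'(\omega)=\sum_i\frac{1-|\lambda_i|^2}{|e^{\mathrm i\omega}-\lambda_i|^2}\le D(p).$$

Integrating $-\mathrm i\,\bar f\,\partial_\omega f$ over the circle gives

$$\sum_kk\delta_k^2=\frac1{2\pi}\int_0^{2\pi}(\alpha'-1)|f|^2\,d\omega-\sum_kk\tilde\delta_k^2\le D(p)\sum_k\delta_k^2 .$$

So at most one fifth of $\sum_k\delta_k^2$ comes from $k\ge n'/2$. The norm of $\delta$ on the second half of $\{0,\dots,n'-1\}$ is therefore at most half its norm on the first half.

Let $x$ and $y$ be the norms of $b$ on the first and second halves. Then

$$\sqrt{n'/2}-y\le\tfrac12\big(\sqrt{n'/2}+x\big),$$

so $\sqrt{n'/2}\le x+2y\le\sqrt5\,\|b\|_2$. Since $\langle b,\mathbf 1\rangle=\|b\|_2^2$, the vector $\tilde w=b/\|b\|_2^2$ has the required properties. □

We now prove the theorem. If $h=0$, uniform weights suffice by (4). Otherwise apply Lemma 1, in the norm $\|\cdot\|_*$, with

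$$m=\lceil2\tau_L\rceil,\qquad H=A^m,\qquad a_i=s_i^m,\qquad q=L+\lceil M/m\rceil .$$

Its hypothesis follows by applying the volume bound $m$ times. Note that $m\le mL\le3M$.

Put $o_i=a_i/(1-a_i)$. From $1-s^m\ge m(1-s)s^{m-1}$ and $x\le e^{x-1}$ we get

$$o_i\le s_i\tau_i/m\le(s_i/e)\,e^{\tau_i/m}.$$

For $i>L$ we also have $a_i\le e^{-2}$, so $o_i\le1/6$. Consequently

$$\prod_{i\le q}o_i\le\frac{e^{M/m}}{T}\,6^{-\lceil M/m\rceil}\le\frac1T,\qquad mD(p)\le mL+2M+\tfrac43m\lceil M/m\rceil\le11M. \tag{A·1}$$

Let $n'=2\lfloor n/(2m)\rfloor$. Then $mn'\ge n-6M\ge0.95n\ge10mD(p)$. Lemma 2 supplies $\tilde w$, and $\|\tilde w\|_1\le\sqrt{10}$.

If a polynomial $\sum_ic_iz^i$ vanishes at $\lambda$, its quotient by $z-\lambda$ has coefficients $\sum_{i>k}c_i\lambda^{i-k-1}$. For $|\lambda|<1$, this division multiplies $\|\cdot\|_1$ by at most $1/(1-|\lambda|)$. Since $H$ is a contraction, Lemma 1 and (A·1) yield

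$$\|\tilde w(H)h\|_*\le\|\tilde w/p\|_1\,\|p(H)h\|_*\le\sqrt{10}\,\|h\|_*\prod_{i\le q}o_i\le\frac{\sqrt{10}\,\|h\|_*}{T}.$$

Finally set

$$w^\circ(z)=\tilde w(z^m)\,\frac{1+z+\dots+z^{m-1}}m .$$

This polynomial has degree less than $n$. It satisfies $w^\circ(1)=1$ and $\|w^\circ\|_2^2\le10/(mn')\le11/n$, so its coefficient vector lies in $W$.

By (4), the error in the theorem is $|\langle\phi,A^jw^\circ(A)h\rangle_\pi|$, which is at most $B\|\tilde w(H)h\|_*$. The bound $\|h\|_*\le\tau\|v\|_*\le4C\nu\tau$ completes the proof. □

## Appendix B: Proof of Theorem 2

Let $\mathcal F_t$ contain $x_t$ and everything that happened before decision $t$. Then $\psi_t$ is $\mathcal F_{t+1}$-measurable and $E[\psi_t\mid\mathcal F_t]=0$. By orthogonality and Azuma's inequality, a sum $Z$ of at most $k+1$ consecutive scores satisfies

$$\|Z\|_{L^2}\le B\sqrt{k+1},\qquad \|Z\|_{L^4}\le2B\sqrt{k+1}.$$

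Put $R=2C\nu$, so that $|r_t|\le R$ and $|A^tv|\le R$. In $L^2(\pi)$ we have $\|A^t\|\le2e^{-t/\tau}$. It follows that $\|A^tv\|_{L^4}\le\sqrt2Re^{-t/(2\tau)}$.

**Lemma 3:** If $n\le T/8$ and $k\le2n-2$, then

$$E(\Delta^k-S_k)^2\lesssim B^2C^2\nu^4\,\tau(k+1)/T .$$

*Proof:* Let $Z_t=\psi_{t-k}+\dots+\psi_t$ and $f_t=Z_tr_t$. Then $Ef_t=S_k$.

Fix $t\ge0$ and put $a=\lfloor t/2\rfloor$. Split $Z_t=Z'+Z''$, where $Z'$ contains the scores with index less than $a$. First,

$$E[Z'r_t\mid\mathcal F_a]=Z'\,(A^{t-a}v)(x_a),$$

and Hölder's inequality bounds its $L^2$ norm by $3BR\sqrt{k+1}\,e^{-(t-a)/(2\tau)}$.

Second, by the Markov property, $E[Z''r_t\mid\mathcal F_a]$ is a function of $x_a$. Its norm is at most $BR\sqrt{k+1}$. Centering it and conditioning on $\mathcal F_0$ multiplies this bound by at most $2e^{-a/\tau}$.

Together these estimates give

$$\|E[f_t\mid\mathcal F_0]-S_k\|_{L^2}\lesssim BR\sqrt{k+1}\,e^{-t/(4\tau)}.$$

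Since $f_{-1}$ is $\mathcal F_0$-measurable,

$$|\operatorname{Cov}(f_{-1},f_t)|\lesssim B^2R^2(k+1)e^{-t/(4\tau)}.$$

We have $|I|\ge T/4$, so the average of $f_t$ over $I$ has variance $\lesssim B^2R^2\tau(k+1)/T$.

It remains to replace $r_t$ by $\hat r_t$. Since $\hat d,\bar d\ge1$,

$$|\hat r_t-r_t|\le\zeta:=\nu|\hat J-J|+2C\nu|\hat d-\bar d| .$$

Here $\hat d(\hat J-J)$ is the average of the mean-zero variables $d_t(g_t-J)$ over $t<n_1$. The bound on $\|A^t\|$ shows that this average has variance $\lesssim C^2\nu^2\tau/T$. Likewise $\operatorname{Var}\hat d\lesssim\nu^2\tau/T$. Hence $E\zeta^2\lesssim C^2\nu^4\tau/T$.

The variable $\zeta$ is $\mathcal F_{n_1}$-measurable, and for $t\in I$ all scores in $Z_t$ have index at least $n_1$. Thus $E[\zeta^2Z_t^2]\le B^2(k+1)E\zeta^2$. Jensen's inequality gives the same bound for the mean square of the average of $Z_t(\hat r_t-r_t)$ over $I$. □

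To prove the theorem, suppose first that $n\le T/8$. Write $(w\star S)_j=\sum_kw_kS_{j+k}$ for $0\le j<n$. Put

$$\epsilon=(\Delta^k-S_k)_{k\le2n-2},\qquad b=14BC\nu\tau/T .$$

Every $w\in W$ has $\|w\|_1\le\sqrt{11}$, and hence $\|w\star\epsilon\|_2\le\sqrt{11}\,\|\epsilon\|_2$. The pair $(w^\circ,\nabla J)$ from Theorem 1 is feasible in step 4. Comparing it with the minimizer gives

$$\|\hat w\star S-\hat G\mathbf 1\|_2\le2\sqrt{11}\,\|\epsilon\|_2+\sqrt n\,b .$$

Now use the identity

$$\sum_jw_j^\circ(\hat w\star S)_j=\sum_k\hat w_k(w^\circ\star S)_k .$$

By Cauchy–Schwarz, its left side is within $22\|\epsilon\|_2/\sqrt n+\sqrt{11}\,b$ of $\hat G$. By Theorem 1, its right side is within $\sqrt{11}\,b$ of $\nabla J$. Therefore

$$|\hat G-\nabla J|\le22\|\epsilon\|_2/\sqrt n+7b .$$

Lemma 3 and $\tau\le n$ give the claimed bound.

If $n>T/8$, the output is $0$. Write (3) as $\sum_{t\ge0}E[\psi_{-t}r_0]$, and group the positive lags into blocks of length $l=\lceil\tau\rceil$. The sum of the scores in block $i\ge0$ is $\mathcal F_{-il}$-measurable and has norm at most $B\sqrt l$. This block therefore contributes at most $2BR\sqrt l\,e^{-i}$ in absolute value. Hence $(\nabla J)^2\lesssim B^2R^2\tau\le8B^2R^2\tau n/T$. □

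## Appendix C: Proof of Theorem 3

By rescaling rewards and the parameter, we may take $B=C=1$. The actions are $u=\pm1$, and the policy is $\mu(u,\theta)=e^{\theta u}/(2\cosh\theta)$. We estimate the gradient at $\theta=0$, where the actions are independent fair signs and $\psi_t=u_t$.

**Step 1: The response sequence.** Put $\ell=\lceil L/68\rceil$. Then $s_{4\ell+1}>0$. For $\ell=1$ this is assumed, and for $\ell\ge2$ it follows from $4\ell+1\le68(\ell-1)<L$. For $1\le j\le\ell$ define

$$\alpha_j=1+(\tau_{4j+1}-1)\Big(1-\frac j{2\ell}\Big),\qquad \lambda_j=\frac{\alpha_j-1}{\alpha_j+1},\qquad \gamma_j=\alpha_j\prod_{i\ne j}\frac{\alpha_j+\alpha_i}{\alpha_j-\alpha_i}.$$

We have $1>\lambda_1>\dots>\lambda_\ell>0$. Put

$$D=\sum_j\alpha_j,\qquad \kappa_i=\sum_j\gamma_j(1-\lambda_j)\lambda_j^i\quad(i\ge0).$$

**Lemma 4:** We have

$$\sum_i\kappa_i=\sum_i\kappa_i^2=D\ge M/272,\qquad \ell\max_j|\gamma_j|\le\alpha_1T^{1/16}.$$

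*Proof:* Let

$$\Phi(z)=\prod_j\frac{z-\lambda_j}{1-\lambda_jz},\qquad \kappa(z)=\frac{1-\Phi(z)}{1-z}.$$

Since $\Phi(1)=1$, the only poles of $\kappa$ are simple poles at the points $1/\lambda_j$. Also $\kappa$ vanishes at infinity. In its partial fraction expansion, the coefficient of $1/(1-\lambda_jz)$ is

$$(1+\lambda_j)\prod_{i\ne j}\frac{1-\lambda_i\lambda_j}{\lambda_j-\lambda_i}=\gamma_j(1-\lambda_j).$$

So $\kappa(z)=\sum_i\kappa_iz^i$, and $\sum_i\kappa_i=\sum_j\gamma_j=\Phi'(1)=D$. Because $\Phi(\lambda_j)=0$,

$$\sum_i\kappa_i^2=\sum_j\gamma_j(1-\lambda_j)\kappa(\lambda_j)=\sum_j\gamma_j=D .$$

The $\tau_j$ are nonincreasing, $\tau_1=\tau_5$, and $\alpha_j\ge\tau_{4j+1}/2$. Hence

$$M\le17\sum_{j\le4\ell}\tau_j\le68\sum_{j=0}^{\ell-1}\tau_{4j+1}\le136\sum_{j=1}^{\ell}\tau_{4j+1}\le272D .$$

For $i<j$, the definition of $\alpha_j$ gives

$$\frac{\alpha_i+\alpha_j}{\alpha_i-\alpha_j}\le\frac{4\ell}{s_{4i+1}(j-i)} .$$

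We also have $\ell\le2^{\ell-1}$ and $\ell^{\ell-1}/((j-1)!\,(\ell-j)!)\le(2e)^{\ell-1}$. It follows that

$$\ell|\gamma_j|\le\alpha_1\prod_{i=1}^{\ell-1}\frac{16e}{s_{4i+1}}\le\alpha_1\Big(\frac e{s_{4\ell-3}}\Big)^{4(\ell-1)}.$$

The $64(\ell-1)$ indices from $4\ell-3$ to $68(\ell-1)$ are all less than $L$. The minimality of $L$ therefore gives $(e/s_{4\ell-3})^{64(\ell-1)}\le T$, which proves the last claim. □

**Step 2: The two models.** Put

$$p=\frac2{\tau+1},\qquad \varepsilon=\frac1{20\sqrt{pTD}},\qquad F(j,b)=\ell\gamma_jb,\qquad \eta=\varepsilon\max|F| .$$

Here $1\le j\le\ell$ and $b=\pm1$. Lemma 4 and $\alpha_1\le\min\{\tau,D\}$ give $\eta^2\le\tau T^{1/8}/(400pT)$. Since $1/p\le\tau\le T^{1/4}$, we obtain

$$pT\ge1,\qquad \eta\le1/20,\qquad pT\eta^4\le20^{-4}. \tag{C·1}$$

The hidden state is $(X_t,R_t)$, where $X_t=(j,b)$ is a register and $R_t=\pm1$ is the reward. There are $4\ell$ states, and all holding times equal $1$. Given the state and action, the two components move independently, as follows.

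- The register $(j,b)$ stays unchanged with probability $\lambda_j$. Otherwise it is refreshed to $(j',u_t)$, where $j'$ has probability proportional to $1-\lambda_{j'}$.
- An independent indicator $\xi_t$ equals $1$ with probability $p$. If $\xi_t=0$, then $R_{t+1}=R_t$. If $\xi_t=1$, then $R_{t+1}$ is redrawn as a sign with mean $\varepsilon F(X_t)$.

This is the *alternative* model. The *null* model is the same with $0$ in place of $\varepsilon$. We mark them by the subscripts $\varepsilon$ and $0$. Both chains are irreducible.

Let $\mathcal G$ be generated by all the $u_t$ and $\xi_t$, for $t\in\mathbb Z$. Let $m_t$ be the law of $X_t$ given $\mathcal G$. The index of the register and its refresh times are independent of $\mathcal G$, and the stationary index is uniform. The probability that the index at time $t$ is $j$ and the last refresh occurred at step $t-1-i$ is $(1-\lambda_j)\lambda_j^i/\ell$. Therefore

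$$m_t(F)=\sum_{i\ge0}\kappa_iu_{t-1-i}. \tag{C·2}$$

This identity holds for every $\theta$. The alternative thus has $J(\theta)=\varepsilon D\tanh\theta$ and gradient $\varepsilon D$, while the null has gradient $0$. At $\theta=0$, Lemma 4 gives $E[m_t(F)^2]=D$.

**Step 3: Both models belong to $\mathcal P(s)$.** The transition matrix $P_X$ of the register is the sum of a diagonal matrix, containing each $\lambda_j$ twice, and a positive semidefinite matrix of rank one. By interlacing, its $k$th nontrivial eigenvalue lies in $[0,\lambda_{\lceil k/2\rceil}]$.

The null matrix $P_0$ is the tensor product of $P_X$ with a symmetric matrix whose eigenvalues are $1$ and $1-p$. Since $\lambda_1\le1-p$, we get

$$\sigma_1(A_0)\le1-p,\qquad \sigma_i(A_0)\le\lambda_j\quad\text{for }4j-2\le i\le4j+1 .$$

Our choices give $(1-p)/p=(\tau-1)/2$ and $\lambda_j/(1-\lambda_j)\le(\tau_{4j+1}-1)/2$. Writing $\Omega(x)=x^2/(1-x^2)$, we conclude that

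$$\Omega(\sigma_i(A_0))\le\Omega(s_i)/2\qquad\text{for all }i. \tag{C·3}$$

By the Courant–Fischer theorem and the law of total variance, $\Omega(\sigma_i(A))$ is the $i$th max–min value, over functions modulo constants, of

$$\frac{\operatorname{Var}_\pi(Pf)}{E_\pi\operatorname{Var}(f(x_1)\mid x_0)}. \tag{C·4}$$

We compare this ratio in the two models. The register has the same law in both. Given the register's path, each reward has mean in $[-\eta,\eta]$. Hence

$$(1-\eta)\pi_0\le\pi_\varepsilon\le(1+\eta)\pi_0 .$$

Also $P_\varepsilon\ge(1-\eta)P_0$ entrywise. So the denominator of (C·4) in the alternative is at least $(1-\eta)^2$ times its null value.

For the numerator, write $f(X,R)=f_0(X)+Rf_1(X)$. Then

$$P_0f=P_Xf_0+(1-p)R\,P_Xf_1,\qquad (P_\varepsilon-P_0)f=p\varepsilon F\,P_Xf_1 .$$

Since $p/(1-p)\le2$, the second expression has $L^2(\pi_0)$ norm at most $2\eta\operatorname{Var}_{\pi_0}(P_0f)^{1/2}$. The ratio (C·4) therefore increases by a factor of at most

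$$\frac{(1+\eta)(1+2\eta)^2}{(1-\eta)^2}<2 .$$

With (C·3), this proves Assumption 4 for both models.

**Step 4: The observed laws are close.** Let $\mathcal T$ consist of the times $0\le t<T$ with $\xi_t=1$, together with the last negative time with $\xi_t=1$. The data are a function of $\mathcal G$ and the signs $(R_{t+1})_{t\in\mathcal T}$. The variables generating $\mathcal G$ have the same law in both models. Given $\mathcal G$, these signs are independent and fair under the null.

In the alternative, let $\hat m_t$ be the law of $X_t$ given $\mathcal G$ and the signs drawn at times in $\mathcal T$ before $t$. Conditioning on one sign changes a law by at most $2\eta/(1-\eta)\le3\eta$ in $\ell^1$. Given the action, a register transition contracts $\ell^1$ distances by a factor of at most $\lambda_1\le1-p$, because the refresh law does not depend on the state. Thus

$$\|\hat m_t-m_t\|_1\le3\eta V_t,\qquad V_t=\sum_{t'<t}\xi_{t'}(1-p)^{t-t'}.$$

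The mean and variance of $V_t$ are both at most $1$, so $EV_t^2\le2$.

The sign drawn at time $t$ has conditional mean $\varepsilon\hat m_t(F)$, whose square is at most

$$2\varepsilon^2m_t(F)^2+18\eta^4V_t^2 .$$

This bound is independent of $\xi_t$. For the first sign, the expected squared conditional mean is exactly $\varepsilon^2D$.

A sign with mean $x$ has relative entropy at most $x^2$ from a fair sign. By the chain rule and (C·1), the relative entropy of the alternative data law from the null data law is at most

$$\varepsilon^2D+pT(2\varepsilon^2D+36\eta^4)\le\frac3{400}+\frac{36}{20^4}<0.01 .$$

Pinsker's inequality bounds the total variation distance by $0.1$.

We finish with Le Cam's two-point argument [15]. Pointwise, $\hat G^2+(\hat G-\varepsilon D)^2\ge(\varepsilon D)^2/2$. Integrate this against the minimum of the two data laws, which has mass at least $0.9$. One of the two mean squared errors is then at least

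$$\frac{(\varepsilon D)^2}{5}=\frac{D}{2000\,pT}\gtrsim\frac{\tau M}{T}. \qquad\square$$

## Appendix D: Proof of Theorem 4

Again take $B=C=1$. Use the construction of Appendix C with the constant profile $s_j=1-1/\tau$. Then $M\asymp\tau\log T$, so $(\varepsilon D)^2\gtrsim\tau^2\log T/T$.

For each $j\le\ell$, define a four-state model $\mathcal M_j$ in the same way, with two changes. Its register holds only the sign $b$ and is refreshed with probability $1-\lambda_j$. A redrawn reward has mean $b/20$. Let $\mathcal M_0$ be one such model with fair redraws instead.

Step 3 applies to these models with $\eta\le1/20$ and gives $\sigma_1(A)\le1-1/\tau$. The data in $\mathcal M_0$ have the null law. Let $\varrho^2$ be the largest mean squared error of the bilinear estimator $\hat G$ on $\mathcal M_0,\dots,\mathcal M_\ell$.

Let $a(t')$ be the last time before $t'$ at which the reward was redrawn. In the alternative model, (C·2) gives

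$$E_\varepsilon[u_tg_{t'}]=E\Big[u_t\sum_i\varepsilon\kappa_iu_{a(t')-1-i}\Big]. \tag{D·1}$$

The same formula holds in $\mathcal M_j$, with $(1-\lambda_j)\lambda_j^i/20$ in place of $\varepsilon\kappa_i$. In each model the gradient is the sum of these coefficients. Hence the bias of $\hat G$ is a linear function of the coefficient sequence.

Its bias in the alternative is therefore $\sum_j20\varepsilon\gamma_j\operatorname{bias}_{\mathcal M_j}(\hat G)$. Since $\sum_j20\varepsilon|\gamma_j|\le20\eta\le1$,

$$|E_\varepsilon\hat G-\varepsilon D|\le\varrho .$$

Now put $U=\varepsilon\sum_{t\in\mathcal T}R_{t+1}m_t(F)$. Under the null the redrawn signs are independent and fair given $\mathcal G$. So $E_0[u_tg_{t'}U]$ equals (D·1), and

$$E_0U^2=(1+pT)\varepsilon^2D\le1 .$$

It follows that $|E_\varepsilon\hat G|=|E_0[\hat GU]|\le\varrho$. Combining the two bounds gives $\varrho\ge\varepsilon D/2$. □

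## Appendix E: Proof of Corollary 1

For (a), take $s_j=1-1/\tau$ for $j<N$, and $s_j=0$ afterwards. Then $M\asymp\tau\min\{N,\log T\}$, and the model in Theorem 3 has fewer than $N$ states. For (b), the stated profile has $L\asymp\sqrt{\log T}$ and $M\asymp\tau+L$. Theorems 2 and 3 give both rows.

For the upper bounds in (c) and (d), condition (2) implies

$$\sigma_j(A)\le\frac c{\sqrt j},\qquad \sum_{t\ge0}\|A^t\|^2\le\Lambda:=1+\frac{c^2\tau}2 .$$

Define

$$\|f\|_*^2=\|f\|^2+\Lambda^{-1}\sum_{t\ge0}\|A^tf\|^2 .$$

Then $\|f\|\le\|f\|_*\le\sqrt2\,\|f\|$. Since $\|Af\|\le\|f\|$,

$$\|Af\|_*^2\le\|f\|_*^2-\frac{\|f\|^2}{\Lambda}\le\Big(1-\frac1{2\Lambda}\Big)\|f\|_*^2 .$$

The change of norm multiplies singular values by at most $\sqrt2$. So the model lies in $\mathcal P^+(s)$ for

$$s_j=\min\Big\{1-\frac1{4\Lambda},\ c\sqrt{2/j}\Big\}.$$

For this profile, $\tau_1\le4\Lambda$ and $s_j\le1/2$ for $j\ge8c^2$. Hence $M\le32c^2\Lambda+2L$. Also $\prod_{j\le k}s_j\le(\sqrt2c)^k/\sqrt{k!}$, which gives $L=O_c(\log T/\log\log T)$. Theorem 2 proves the upper bound in (c).

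In (d) we have $N-1\le c^2$, so we may set $s_j=0$ for $j>c^2$. Then $L\le c^2+1$, which gives the upper bound there.

For the lower bound in (c), take $s_1=\dots=s_5=1-1/\tau$ and $s_j=1/j$ for $j\ge6$. Every model in $\mathcal P(s)$ satisfies, for $t\ge1$,

$$\sum_j\sigma_j(A^t)^2\le\big(5s_1^2+\tfrac15\big)s_1^{2t-2}\le9e^{-2t/\tau}.$$

So it satisfies (2). Since $s_j\ge1/(2j)$, we have $(2e)^LL!\ge T$, and therefore $L\gtrsim\log T/\log\log T$. Theorem 3 and $M\ge\max\{\tau,L\}$ prove the lower bound.

For (d), take $s_j=0$ for $j\ge6$ instead. The model in Theorem 3 then has four states. Thus $\sum_j\sigma_j(A^t)^2\le3e^{-2t/\tau}$ for every $t\ge0$, and $M\ge\tau$ completes the proof. □
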